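# Convex hulls and approximation guarantees for totally unimodular integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex lower bound for the expected value function of a complete integer recourse model is obtained by optimizing over monotone perturbations of the right-hand side. If the dual feasible region has an interior point, we characterize the recourse structures for which this bound is the convex hull under every distribution. For all other totally unimodular structures with such a dual region, a replicated version of the model is NP-hard. For totally unimodular recourse we also bound the distance to the convex hull, without assuming a density. For totally unimodular covering recourse, possibly with flow balance constraints, and with a nonnegative first stage and nonnegative costs, the bound yields approximation factors $e/(e-1)$ for the identity technology matrix and $2$ for any nonnegative one. Under the Unique Games Conjecture, no polynomial-time algorithm improves either factor for this class.

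## 1. Introduction

The subject of this paper is the model

$$\min_{x\in X}\; cx+Q(Tx),\qquad Q(z):=\mathbb E_\omega[v(\omega-z)],\quad z\in\mathbb R^m, \tag{1}$$

with second-stage value function

$$v(s):=\min_y\{qy:\ Wy\ge s,\ By\ge 0,\ y\in\mathbb Z_+^{n_2}\},\quad s\in\mathbb R^m .$$

The set $X$ is $\mathbb R^{n_1}$ in Sections 4 and 5, and $\mathbb R^{n_1}_+$ in Section 6. The optional constraints $By\ge0$ can express flow balance. We write $\operatorname{conv}Q$ for the convex hull of $Q$, that is, its largest convex minorant. If $T$ has full row rank, the convex hull of $x\mapsto Q(Tx)$ is $(\operatorname{conv}Q)(Tx)$.

The convex hull is known for simple integer recourse [9]. Van der Vlerk [22] sought it for totally unimodular (TU) recourse and arbitrary distributions. He relaxed the integrality of $y$ and replaced $\omega$ by $\lceil\omega-\alpha^\star\rceil+\alpha^\star$, where $\alpha^\star$ minimizes the mean of each component.

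Romeijnders, van der Vlerk and Klein Haneveld [17] showed that this does not give the convex hull in general. It need not even give a lower bound. Let $v(s)=\lceil s\rceil^+$, and let $\omega$ equal $0$ or $1/2$ with probabilities $2/3$ and $1/3$. Then $\alpha^\star=0$, and at $z=1/2$ the approximation equals $1/6$, whereas $Q=0$.

Later work turned to error bounds for convex approximations, see [10, 12, 16, 17, 18]. The total variation bounds developed there are additive, require a density, and are small only if that density varies slowly. We return to the original question of what continuous recourse can achieve for TU integer recourse under an arbitrary distribution. We construct one convex lower bound $\underline Q$, which is a polynomial-size linear program for finitely many scenarios, and prove the following.

* For TU recourse, $\operatorname{conv}Q-\underline Q$ is bounded in terms of the conditional probabilities that the $\omega_i$ assign to unit intervals (Theorem 4.2).
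* Suppose that the dual feasible region has an interior point. Then $\underline Q=\operatorname{conv}Q$ for all distributions if and only if there is no integrality gap at integer right-hand sides and, after reflecting coordinates, every dual edge has direction $e_i$ or $e_i-e_j$ (Theorem 5.1). For TU recourse, the same condition separates polynomial solvability from NP-hardness of a replicated model (Theorem 5.2).
* For TU recourse with $W,q,c,T\ge0$ and $x\ge0$, one linear program gives a $2$-approximation, and an $e/(e-1)$-approximation if $T=I$ (Theorem 6.1). Both constants are exact for our bound. Under the Unique Games Conjecture they are optimal among all polynomial-time algorithms (Theorem 6.2). The instances showing this use the constraints $By\ge0$.

Several ingredients come from earlier work. For finitely many scenarios, our bound applies the extended formulation of the mixing set [2, 6, 14] to each row. Rounding with a common threshold is a standard tool for $L^\natural$-convex and submodular functions [1, 15], and it underlies the related hull descriptions in [2, 24]. The sufficiency part of Theorem 5.1 rests on that idea. Theorem 5.2 parallels the dichotomy for finite-valued constraint satisfaction [21]. The roundings in Theorem 6.1 are adapted from prize-collecting problems [23, Section 5.7] and stochastic set cover [20]. The hardness proof uses the method of [3, 8]; see [11] for the general link between integrality gaps and Unique Games hardness.

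## 2. Assumptions

The matrices $W$ and $B$ are integral, $q$ is rational, $v$ is finite on $\mathbb R^m$, and $\mathbb E|\omega|<\infty$. The recourse structure is called *TU* if the matrix formed by the rows of $W$ and $B$ is totally unimodular. In statements about running time, all data are rational, and the distribution is an explicit list of scenarios unless stated otherwise.

By duality, the LP relaxation of the second stage has the value

$$v^{LP}(s)=\max_{\lambda\in D}\lambda s,\qquad D:=\{\lambda\ge0:\ \lambda W+\mu B\le q\text{ for some }\mu\ge0\}.$$

The *dual feasible region* $D$ is a nonempty rational polytope. It has an interior point if, for example, $q>0$. The function $v^{LP}$ is convex, nondecreasing and positively homogeneous. Since $Wy$ is integral,

$$v(s)=v(\lceil s\rceil)\ge v^{LP}(\lceil s\rceil), \tag{2}$$

with equality if the structure is TU.

## 3. Averages of round up functions

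**Definition 3.1** *A* profile *is a nondecreasing, left continuous function $\rho:\mathbb R\to\mathbb R$ with $\rho(t+1)=\rho(t)+1$. Its* tender value *and its* quantiles *are*

$$z(\rho):=1-\int_0^1\rho(t)\,dt,\qquad \zeta(\theta):=\max\{t:\rho(t)\le\theta\},\quad \theta\in[0,1).$$

The profiles form a convex set, on which $z(\cdot)$ is affine. Three profiles with tender value $z$ are

$$\lceil t-z\rceil,\qquad \lceil t-\alpha\rceil+\alpha-z,\qquad t+\tfrac12-z.$$

They correspond to exact rounding, the $\alpha$-approximation of [22], and the shifted LP relaxation of [18]. The next lemma shows that every profile is an average of profiles of the first kind.

**Lemma 3.1** *For every profile, $t\in\mathbb R$ and $\theta\in[0,1)$,*

$$\lceil\rho(t)-\theta\rceil=\lceil t-\zeta(\theta)\rceil. \tag{3}$$

*Moreover, $\int_0^1\zeta(\theta)\,d\theta=z(\rho)$ and $\rho(t)=\int_0^1\lceil t-\zeta(\theta)\rceil\,d\theta\ge t-z(\rho)$.*

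PROOF. For $k\in\mathbb Z$, the statements $\rho(t)\le\theta+k$, $\rho(t-k)\le\theta$ and $t-k\le\zeta(\theta)$ are equivalent. This proves (3). Now use the identity $\int_0^1\lceil a-\theta\rceil\,d\theta=a$. Integrating (3) over $\theta$ gives the formula for $\rho(t)$. Integrating once more, over $t\in(0,1)$, gives the formula for $z(\rho)$. The inequality follows from $\lceil a\rceil\ge a$. $\square$

From now on $\rho=(\rho_1,\dots,\rho_m)$ is a vector of profiles, and $\rho(\omega)$, $z(\rho)$ and $\zeta(\theta_1,\dots,\theta_m)$ are defined componentwise.

## 4. A convex lower bound for the expected value function

Define

$$\Phi(\rho):=\mathbb E_\omega\big[v^{LP}(\rho(\omega))\big],\qquad \underline Q(z):=\inf\{\Phi(\rho):\ z(\rho)=z\}.$$

Thus $\underline Q(z)$ is a continuous recourse cost, in which the perturbation of $\omega$ is chosen along with the recourse actions.

**Theorem 4.1** *Under the assumptions of Section 2, with or without total unimodularity, $\underline Q$ is convex and*

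$$\mathbb E_\omega[v^{LP}(\omega-z)]\le\underline Q(z)\le\operatorname{conv}Q(z),\quad z\in\mathbb R^m.$$

*For finitely many scenarios, $\underline Q(z)$ is the value of a linear program of polynomial size, in which $z$ appears linearly.*

PROOF. Convexity holds because $\Phi$ is convex and $z(\cdot)$ is affine. The first inequality follows from Lemma 3.1. Choosing $\rho_i(t)=\lceil t-z_i\rceil$ and using (2) gives $\underline Q\le Q$, and hence the second inequality.

Let the scenarios be $\omega^1,\dots,\omega^N$. Let $0=\alpha_{i0}<\dots<\alpha_{ik_i}=1$ consist of $0$, $1$ and the fractional parts of the $\omega_i^j$. Given $\rho_i$, put $r_{il}=\rho_i(\alpha_{il})$. The step profile equal to $r_{il}$ on $(\alpha_{i,l-1},\alpha_{il}]$ dominates $\rho_i$, and agrees with it at $0$ and at every $\omega_i^j$. Subtracting a nonnegative constant restores the tender value, and the resulting cost is at most $\Phi(\rho)$. So step profiles suffice. They are described by

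$$r_{i0}\le\dots\le r_{ik_i}=r_{i0}+1,\qquad z_i=1-\sum_{l=1}^{k_i}(\alpha_{il}-\alpha_{i,l-1})r_{il}.$$

Each $\rho_i(\omega_i^j)$ is one of the $r_{il}$ plus a known integer. It remains to minimize the expectation of $qy^j$ subject to $Wy^j\ge\rho(\omega^j)$, $By^j\ge0$ and $y^j\ge0$. $\square$

To estimate the error, let

$$\Delta_i:=\max_{\lambda\in D}\lambda_i-\min_{\lambda\in D}\lambda_i,\qquad \kappa_i:=\mathbb E\Big[\sup_t\Pr\{t<\omega_i\le t+1\mid\omega_{-i}\}\Big],$$

where $\omega_{-i}$ collects the components other than $\omega_i$.

**Theorem 4.2** *Let the structure be TU, and let $\theta$ be uniform on $(0,1)^m$. Then, for every $\rho$,*

$$\mathbb E_\theta[Q(\zeta(\theta))]\le\Phi(\rho)+\tfrac14\sum_{i=1}^m\Delta_i\kappa_i .$$

*Consequently, $0\le\operatorname{conv}Q-\underline Q\le\frac14\sum_i\Delta_i\kappa_i$.*

PROOF. Put $\xi=\rho(\omega)$. By (2) and (3), the left-hand side equals $\mathbb E[v^{LP}(\lceil\xi-\theta\rceil)]$. We replace $\xi_i$ by $\lceil\xi_i-\theta_i\rceil$ for $i=1,\dots,m$ in turn.

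In step $i$, condition on $\omega_{-i}$ and $\theta_1,\dots,\theta_{i-1}$. As a function of its $i$th argument, $v^{LP}$ is then a fixed convex piecewise linear function $g$. Let $d_k$ be the increase of its slope inside $(k,k+1)$, so that $\sum_kd_k\le\Delta_i$.

If $k<\xi_i\le k+1$, then $\mathbb E_{\theta_i}[g(\lceil\xi_i-\theta_i\rceil)]$ is the value at $\xi_i$ of the chord of $g$ over $[k,k+1]$. This exceeds $g(\xi_i)$ by at most $d_k/4$. By (3), the event $k<\xi_i\le k+1$ is the event $\zeta_i(0)+k<\omega_i\le\zeta_i(0)+k+1$. Hence step $i$ adds at most $\Delta_i\kappa_i/4$ in expectation.

The last claim follows from Jensen's inequality, since $\mathbb E_\theta[\zeta(\theta)]=z(\rho)$. $\square$

REMARK. The mass that a density gives to a unit interval is at most half its total variation. So for densities the bound is at least as good in order of magnitude as those of [17, 18], although it concerns $\operatorname{conv}Q$ rather than $Q$. It also covers discrete distributions. If the $\omega_i$ are independent Poisson demands with means $\mu_i$, measured in batches of fixed size, then $\kappa_i=O(\mu_i^{-1/2})$.

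The linear program may be built from a sample. Let $\Lambda$ be the largest Euclidean norm in $D$.

**Corollary 4.1** *Let the structure be TU, and suppose that $\min_z cz+Q(z)$ has an optimal solution in $[-Z,Z]^m$. Minimize $cz(\rho)+\Phi(\rho)$ subject to $z(\rho)\in[-Z,Z]^m$, using the empirical distribution of $N$ independent draws. Round as in Theorem 4.2. The expected true cost of the result exceeds the optimum by at most*

$$\tfrac14\sum_i\Delta_i\kappa_i+3\Lambda m(Z+3)/\sqrt N,$$

*where $\kappa_i$ refers to the true distribution.*

PROOF. Let the $\epsilon_j$ and $\epsilon_{ij}$ be independent random signs. By symmetrization, the expected excess of $cz(\rho)+\Phi(\rho)$ due to sampling is at most

$$\frac2N\,\mathbb E\sup_\rho\sum_j\epsilon_j\big(v^{LP}(\rho(\omega^j))-v^{LP}(\omega^j)\big).$$

The vector contraction inequality [13] states that $\mathbb E\sup_f\sum_j\epsilon_j\psi_j(f^j)\le\sqrt2\Lambda\,\mathbb E\sup_f\sum_{i,j}\epsilon_{ij}f^j_i$ for $\Lambda$-Lipschitz functions $\psi_j$ on $\mathbb R^m$. We apply it with $f^j=\rho(\omega^j)-\omega^j$.

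Write $\langle t\rangle$ for the fractional part of $t$. By Lemma 3.1, $\rho_i(t)-t$ is an average of functions $\alpha-z_i-\langle t\rangle+\mathbf 1\{\langle t\rangle>\alpha\}$ with $\alpha\in[0,1)$. For each $i$, the constant term contributes at most $(Z+1)\sqrt N$ and the term $\langle t\rangle$ contributes zero. The indicator contributes at most $2\sqrt N$, by Doob's inequality. Adding the rounding error of Theorem 4.2 finishes the proof. $\square$

## 5. The convex hull

**Definition 5.1** *The polytope $D$ is* aligned *if there is a $\sigma\in\{-1,1\}^m$ such that every edge of $D$ is parallel to some $e_i$ or some $\sigma_ie_i-\sigma_je_j$.*

For aligned $D$, all rows can be rounded with one threshold at no cost. For $\theta\in(0,1)$, let $\theta^\sigma_i=\theta$ if $\sigma_i=1$, and $\theta^\sigma_i=1-\theta$ otherwise.

**Lemma 5.1** *If $D$ is aligned, then $v^{LP}(s)=\int_0^1v^{LP}(\lceil s-\theta^\sigma\rceil)\,d\theta$ for all $s\in\mathbb R^m$.*

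PROOF. Put $k(\theta)=\lceil s-\theta^\sigma\rceil$, so that $\int_0^1k(\theta)\,d\theta=s$. For all but finitely many $\theta$ we have $\sigma_ik_i(\theta)=\lceil\sigma_is_i-\theta\rceil$ for every $i$. The map $t\mapsto\lceil t-\theta\rceil$ is nondecreasing and fixes $0$. Hence $as\ge0$ implies $ak(\theta)\ge0$ for every edge direction $a$ of $D$.

A vertex $\lambda$ is optimal for $s$ exactly if $(\lambda-\lambda')s\ge0$ for all adjacent vertices $\lambda'$. Such a vertex is therefore optimal for $k(\theta)$ too, and the integral equals $\lambda s$. $\square$

For the converse we embed binary optimization problems in (1). We do so in the slightly larger *replicated model*

$$\min_{x\in\mathbb R^{m\times n}}\ \sum_{i,l}c_{il}x_{il}+\sum_jp_j\,v(\omega^j-x[j]). \tag{4}$$

Here row $i$ has $n$ first-stage variables, scenario $j$ selects one variable for each row, and $x[j]\in\mathbb R^m$ is the vector of selected variables. The weights $p_j>0$ need not be normalized. Up to scaling, the case $n=1$ is (1) with $T=I$. The *relaxation* of (4) gives each variable its own profile and replaces $v$ by $v^{LP}$.

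Consider functions of an $m\times n$ array $b$ of the form

$$G(b)=\sum_{i,l}\beta_{il}(1-b_{il})+\sum_jp_j\,v\big(k^j+b[j]_{S_j}\big). \tag{5}$$

Here $k^j\in\mathbb Z^m$, and the subscript $S_j\subset\{1,\dots,m\}$ sets the components outside $S_j$ to zero. We require $\beta_{il}>0$ if $b_{il}$ occurs in the second sum, and $\beta_{il}=0$ otherwise. Let $G^{LP}$ be the same function with $v^{LP}$ in place of $v$.

**Lemma 5.2** *Suppose that $\lambda^\circ\pm\gamma e_i\in D$ for all $i$, where $\gamma>0$. For every $G$ as in (5) there is an instance of (4) with optimal value $\min_{b\in\{0,1\}^{m\times n}}G(b)$, whose relaxation has value at most $\min_{b\in[0,1]^{m\times n}}G^{LP}(b)$. For TU structures it can be computed in polynomial time from $G$, $\lambda^\circ$ and $\gamma$.*

PROOF. Note that $\lambda^\circ>0$. Take one scenario for each term $j$ of (5), with the same weight and selection. For each $l$, add a scenario of weight $M$ that has right-hand side $0$ and selects column $l$ of $x$.

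Let $c_{il}$ be $\lambda^\circ_i$ times the total weight of the scenarios that select $x_{il}$. Put $\varepsilon_{il}=\beta_{il}/c_{il}$ and $\omega^j=k^j+\varepsilon[j]_{S_j}$. Choose $M>0$ so large that all $\varepsilon_{il}<1$ and

$$M\gamma+\sum_jp_j\lambda^\circ k^j>G(0).$$

The objective is a weighted sum of terms $v(\omega^j-x[j])+\lambda^\circ x[j]$, each at least $\lambda^\circ\omega^j$. If a column $z$ of $x$ has $\lfloor z\rfloor\ne0$, the term of its added scenario is at least

$$v^{LP}(-\lfloor z\rfloor)+\lambda^\circ\lfloor z\rfloor\ge\gamma .$$

So the objective exceeds $G(0)$ outside $[0,1)^{m\times n}$.

Inside that box, put $b_{il}=\mathbf 1\{x_{il}<\varepsilon_{il}\}$. Then $\lceil\omega^j-x[j]\rceil=k^j+b[j]_{S_j}$, and the added scenarios have no recourse cost. The objective is thus at least $G(b)$. For every binary $b$, the value $G(b)$ is attained at $x_{il}=\varepsilon_{il}(1-b_{il})$.

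Finally, for fractional $b$, the profiles $\rho_{il}(t)=b_{il}\lceil t\rceil+(1-b_{il})\lceil t-\varepsilon_{il}\rceil$ have cost $G^{LP}(b)$. $\square$

**Theorem 5.1** *For a recourse structure as in Section 2, not necessarily TU, consider the following statements.*

*(a) $v=v^{LP}$ on $\mathbb Z^m$, and $D$ is aligned.*

*(b) $\underline Q=\operatorname{conv}Q$ for every distribution with finite mean.*

*(c) $\underline Q=\operatorname{conv}Q$ for every distribution with finite support.*

*Then (a) implies (b). If $D$ has an interior point, all three are equivalent.*

PROOF. Assume (a). Lemma 5.1, (2), (3) and Jensen's inequality give

$$\Phi(\rho)=\int_0^1Q(\zeta(\theta^\sigma))\,d\theta\ge\operatorname{conv}Q(z(\rho)). \tag{6}$$

With Theorem 4.1 this proves (b), which contains (c).

Now assume (c), and let $D$ have an interior point. The functions $cz+Q(z)$ and $cz+\operatorname{conv}Q(z)$ have the same infimum. So Lemma 5.2, with $n=1$, shows that every $G$ of the form (5) satisfies

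$$\min_{\{0,1\}^m}G\le\min_{[0,1]^m}G^{LP}. \tag{7}$$

A single term with $S=\emptyset$ yields $v(k)\le v^{LP}(k)$. Hence $v=v^{LP}$ on $\mathbb Z^m$.

Next, take an edge of $D$ with endpoints $\bar\lambda\pm\eta a$, where $\eta>0$ and $a$ is an integer vector with coprime entries. As both endpoints are nonnegative, $\bar\lambda_i>0$ whenever $a_i\ne0$. Choose an integer vector whose optimal face in $D$ is this edge, and let $k^0$ be a large multiple of it. Then, for all $t$ in any prescribed bounded set,

$$v^{LP}(k^0+t)=\bar\lambda(k^0+t)+\eta|at|. \tag{8}$$

Suppose that $|a_i|\ge2$ for some $i$; we may assume $a_i\ge2$. Choose $t^0\in\mathbb Z^m$ with $at^0=-1$. Use the single term with $k=k^0+t^0$, $S=\{i\}$ and weight $1$, and let $\beta_i=\bar\lambda_i+\eta(a_i-2)$. By (8), $G^{LP}$ is convex in $b_i$, has a kink at $1/a_i$, and takes equal values at $0$ and $1$. This contradicts (7). So every edge has $a\in\{0,\pm1\}^m$.

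For every edge, and all $i\ne j$ with $a_ia_j\neq0$, write down the condition

$$b_i=b_j\ \text{ if }a_ia_j=-1,\qquad b_i\ne b_j\ \text{ if }a_ia_j=1. \tag{9}$$

Represent it by a term with $S=\{i,j\}$ and weight $1/\eta$, where $k=k^0$ in the first case and $k=k^0-e_i$ in the second. By (8), this term is $|b_i-b_j|$ or $|b_i+b_j-1|$, plus an affine function with positive coefficients on $b_i$ and $b_j$. Choose $\beta$ to cancel all these linear parts.

Up to a common constant, $G$ now counts the violated conditions, while $G^{LP}(\frac12,\dots,\frac12)=0$. By (7), some binary $b$ satisfies all the conditions (9). Put $\sigma_i=(-1)^{b_i}$. For each edge, any two nonzero numbers $\sigma_ia_i$ and $\sigma_ja_j$ then have opposite signs. So there are at most two of them, and $D$ is aligned. $\square$

**Example 1.** Let $B$ be absent, and let the columns of $W$ be the incidence vectors of a laminar family of sets of rows. Then $W$ is TU and $D$ is a polymatroid, whose edges are parallel to vectors $e_i$ or $e_i-e_j$, see [5]. So $\underline Q$ is the convex hull for every distribution, with arbitrary dependence. This covers simple integer recourse and the structure of Example 2 in [22]. The same conclusion holds for every TU matrix $W$ with two rows, since $W$ cannot have columns parallel to both $(1,1)$ and $(1,-1)$. ∎

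When $D$ is not aligned, the obstacle is not specific to our bound.

**Theorem 5.2** *Fix a TU structure such that $D$ has an interior point. If $D$ is aligned, (4) can be solved in polynomial time. Otherwise, (4) is NP-hard.*

PROOF. Let $D$ be aligned. Solve the relaxation by linear programming, and round all profiles of row $i$ with threshold $\theta_i^\sigma$. As in (6), the average cost over $\theta$ equals the cost of the profiles. Hence (4) is unbounded if its relaxation is. Otherwise, the best of the polynomially many rounded solutions is optimal.

Let $D$ not be aligned. By Cramer's rule, the edges of $\{(\lambda,\mu)\ge0:\lambda W+\mu B\le q\}$ are parallel to vectors with entries $0,\pm1$. Each edge of $D$ is parallel to the projection of such an edge. The end of the previous proof then shows that the conditions (9) cannot all be satisfied. So they contain a cycle of rows $i_0,i_1,\dots,i_r=i_0$ with an odd number of conditions of type $\ne$.

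Given a graph, take a bit $b_u$ in row $i_0$ for each vertex $u$. For each edge $uu'$, take new bits in rows $i_1,\dots,i_{r-1}$, and impose the conditions of the cycle along the resulting path from $b_u$ to $b_{u'}$. The least number of violations on this path is $1$ if $b_u=b_{u'}$, and $0$ otherwise.

Represent the conditions by terms of (5) as before. Then $\min G$ is a known constant plus the least number of uncut edges. By Lemma 5.2, Max-Cut reduces to (4). $\square$

**Example 2.** If $W$ is part of the input, replication is not needed. Take the TU constraints $\sum_iy_i\ge s_0$ and $y_i\ge s_i$, with unit costs. Lemma 5.2 applies with all $\lambda_i^\circ=1/3$ and $\gamma=1/6$. For a graph without isolated vertices, use $\beta_i=1/2$ for each vertex $i$ and the term

$$v(e_0+b_{\{i,j\}})=\max\{1,b_i+b_j\}$$

for each edge $ij$. Then $\min G$ is the number of edges plus half the size of a minimum vertex cover. So the unrestricted problem with $T=I$ considered in [22] is NP-hard. ∎

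## 6. Covering recourse

A *covering model* is (1) with a TU structure, $X=\mathbb R_+^{n_1}$, and $W,q,c,T\ge0$. Its LP relaxation can be arbitrarily weak. For $v(s)=\lceil s\rceil^+$, $T=1$, $\omega=\varepsilon\in(0,1)$ and $c=1/\varepsilon$, the relaxation has value $\varepsilon$ and the model has value $1$.

Let OPT be the optimal value of the model, and put

$$\mathrm{REL}:=\inf\{cx+\Phi(\rho):\ x\ge0,\ z(\rho)=Tx,\ \rho(0)\le0\}.$$

**Theorem 6.1** *For every covering model and every distribution with finite mean,*

$$\mathrm{REL}\le\mathrm{OPT}\le2\,\mathrm{REL}.$$

*If $T=I$, then $\mathrm{OPT}\le\frac e{e-1}\mathrm{REL}$. For finitely many scenarios, solutions meeting these bounds can be found in polynomial time.*

PROOF. For $z=Tx\ge0$, the profiles $\lceil t-z_i\rceil$ are feasible. Hence $\mathrm{REL}\le\mathrm{OPT}$.

Let $(x,\rho)$ be feasible, and use one threshold $\theta\in(0,1)$ in all rows. Since $\rho(0)\le0$, we have $\zeta(\theta)\ge0$. If $\lceil\xi-\theta\rceil=k\ge1$, then $\xi>k-1+\theta\ge k\theta$. Thus $\lceil\xi-\theta\rceil^+\le\xi^+/\theta$ for every real $\xi$. Also $v^{LP}(s)=v^{LP}(s^+)$, because $W\ge0$. With (2) and (3), this gives

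$$Q(\zeta(\theta))\le\Phi(\rho)/\theta. \tag{10}$$

As $\zeta$ is nonnegative and nondecreasing, $\zeta(1/2)\le2z(\rho)=T(2x)$. Since $Q$ is nonincreasing, the decision $2x$ costs at most $2(cx+\Phi(\rho))$.

If $T=I$, choose the decision $\zeta(\theta)$, with $\theta$ uniform on $(1/e,1)$. By (10), its expected cost is at most

$$\frac1{1-1/e}\Big(\int_0^1c\zeta(\theta)\,d\theta+\Phi(\rho)\int_{1/e}^1\frac{d\theta}\theta\Big)=\frac e{e-1}\big(cx+\Phi(\rho)\big).$$

The passage to step profiles in Theorem 4.1 preserves $\rho(0)\le0$. For such profiles, $\zeta(\theta)$ takes polynomially many values, each of which can be evaluated by linear programming. $\square$

**Example 3 (fleet sizing).** Let the rows be tasks with a partial order, where $i\prec j$ means that a vehicle can perform $j$ after $i$. Minimize the number of vehicles $\sum_iy_{0i}$ subject to

$$y_i\ge s_i,\qquad y_{0i}+\sum_{j\prec i}y_{ji}\ge y_i\ge\sum_{j\succ i}y_{ij}.$$

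Here $W$ consists of unit rows, and each column of $B$ has at most one $+1$ and one $-1$. So the structure is TU.

Let $\omega$ be the incidence vector of the demanded tasks, and let $z\ge0$. Call task $i$ *open* if $z_i<1$. Then $v(\omega-z)$ is the least number of chains covering the open demanded tasks. In particular, it is at least the size of any antichain of such tasks. ∎

**Theorem 6.2** *Consider covering models with fleet sizing recourse and finitely many binary scenarios. Let $\varrho=e/(e-1)$ for the class with $T=I$, and $\varrho=2$ for the class with binary matrices $T$.*

*(a) The supremum of $\mathrm{OPT}/\mathrm{REL}$ over the class is $\varrho$.*

*(b) If the Unique Games Conjecture holds, it is NP-hard to approximate $\mathrm{OPT}$ within any constant factor smaller than $\varrho$.*

The proof takes the rest of this section. It uses two published results.

A *unique game* is a bipartite graph on $U\cup V$, with a bijection $\pi_{wu}$ of $[R]=\{1,\dots,R\}$ for each edge $uw$, where $u\in U$ and $w\in V$. All vertices of $U$ have the same degree, and parallel edges count as separate neighbours. A labelling $\ell$ satisfies $uw$ if $\pi_{wu}(\ell_w)=\ell_u$. By [8, Section 3], the conjecture of [7] implies that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish the following cases.

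* *Yes:* some labelling satisfies all edges at $u$, for at least a fraction $1-\eta$ of the $u\in U$.
* *No:* every labelling satisfies at most a fraction $\eta$ of the edges.

Let $\mu_p$ be the law of a subset of $[R]$ that contains each element independently with probability $p$. Friedgut's theorem [4], combined with Russo's formula [19], states the following; see also [3]. Let $\delta>0$ and $A<\infty$, and let $p$ range over a compact subset of $(0,1)$. Then there is a $J$, independent of $R$ and $p$, such that every nondecreasing Boolean function $f$ with $\frac d{dp}\mathbb E_{\mu_p}f\le A$ agrees, outside a set of $\mu_p$-measure at most $\delta$, with a Boolean function of at most $J$ coordinates.

The main difficulty is that the recourse matrix cannot vary with the scenario. We need one fixed partial order whose random chains sample well and yet are mutually incomparable.

**Lemma 6.1** *For every rational $\beta\in(0,1)$ there are a finite partially ordered set of* tags *and a random chain $(\tau_1,\dots,\tau_d)$ in it, with rational probabilities, that have the following properties. Let $\nu$ be the average of the laws of $\tau_1,\dots,\tau_d$.*

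*(i) The chain misses any set $\mathcal A$ of tags with probability at most $\beta/\nu(\mathcal A)^2$.*

*(ii) For two independent chains, the probability that a tag of one is equal or comparable to a tag of the other is at most $\beta$.*

PROOF. Take $d\ge2/\beta$, and put $s_g=(\beta/2)^{2(d+1-g)}$ for $g\in[d]$. The tags are the pairs $(g,A)$ with $g\in[d]$ and $A\subset[n]$. Put $(g,A)\prec(g',A')$ if $g<g'$ and $A\subset A'$. With independent $\chi_1,\dots,\chi_n$ uniform on $(0,1)$, let $A_g=\{i:\chi_i\le s_g\}$ and $\tau_g=(g,A_g)$.

For $g<g'$, the indicators of $i\in A_g$ and $i\in A_{g'}$ have correlation between $0$ and $\sqrt{s_g/s_{g'}}\le\beta/2$. Expanding in products of standardized indicators shows that any Boolean function of $A_g$ and any Boolean function of $A_{g'}$ have covariance at most $\beta/2$. So the fraction of the chain lying in $\mathcal A$ has mean $\nu(\mathcal A)$ and variance at most $1/d+\beta/2\le\beta$. Chebyshev's inequality gives (i).

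For independent chains, $\Pr\{A_g\subset A'_{g'}\}=(1-s_g(1-s_{g'}))^n$. This gives (ii) for large $n$. $\square$

We now build a fleet sizing model from a unique game. Fix integers $1\le H<K$ and a rational $\varepsilon\in(0,1/2)$. For $t\in[K]$, put $p_t=\min\{1,H/t\}$.

The *tasks* are the tuples $(t,\tau,w,S)$, where $t\in[K]$ is the *class*, $\tau$ is a tag, $w\in V$ and $S\subset[R]$. They are ordered lexicographically: first by class, then by the partial order of the tags, and, for equal class and tag, by a fixed linear order of the pairs $(w,S)$. Thus tasks of different classes are always comparable, while tasks of one class with incomparable tags are incomparable.

A *scenario* is generated by the following independent choices.

1. Choose $u\in U$ uniformly.
2. For each class $t$, choose $t$ random chains of tags $C_{t1},\dots,C_{tt}$.
3. For each class $t$ and label $r$, choose a uniformly random subset of $[t]$ of size $\min\{t,H\}$. Let $Y_{tl}$ be the set of labels whose subset contains $l$. Each $Y_{tl}$ has law $\mu_{p_t}$.

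*Bundle* $(t,l)$ consists of the tasks $(t,\tau,w,S)$ such that $\tau\in C_{tl}$, $w$ is a neighbour of $u$, and $\pi_{wu}(S)\subset Y_{tl}$. Every bundle is a chain. The demanded tasks are those that belong to some bundle. For fixed parameters and fixed $R$, the model has size polynomial in that of the game.

A *random task of class $t$ at $u$* has $\tau\sim\nu$, a uniform neighbour $w$ of $u$, and $S\sim\mu_{(1-\varepsilon)p_t}$, chosen independently. Given $z\ge0$, let $a_t(u)$ be the probability that this task is open. Let $t(u)$ be the largest $t$ with $a_t(u)\ge\varepsilon$, or $0$ if there is none.

**Lemma 6.2** *Given $H$, $K$ and $\varepsilon$, the tags and $\eta>0$ can be chosen independently of $R$ so that the following holds.*

*(i) In the Yes case, with labelling $\ell$, the vector $z_{(t,\tau,w,S)}=\mathbf 1\{\ell_w\notin S\}$ has $Q(z)\le H+\varepsilon$.*

*(ii) In the No case, every $z\ge0$ has $Q(z)\ge\mathbb E_u[t(u)]-\varepsilon$.*

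PROOF. (i) Suppose that all edges at $u$ are satisfied. Then bundle $(t,l)$ can contain an open task only if $\ell_u\in Y_{tl}$. This happens for at most $H$ bundles in each class. Chains from different classes can be concatenated, so $H$ vehicles suffice. For any other $u$, $K$ vehicles suffice. The claim follows if $\eta\le\varepsilon/K$.

(ii) Let $\delta>0$, and fix a class $t$. For $Y\subset[R]$, let $f_{\tau w}(Y)=1$ if $(t,\tau,w,S)$ is open for some $S\subset Y$, and let $f_{\tau w}(Y)=0$ otherwise. These functions are nondecreasing. Below, $\tau\sim\nu$, and $w,w'$ are independent uniform neighbours of a uniform $u$.

By the mean value theorem there is a $p\in[(1-\varepsilon)p_t,(1-\varepsilon/2)p_t]$ with

$$\mathbb E_{\tau,w}\Big[\frac d{dp}\mathbb E_{\mu_p}f_{\tau w}\Big]\le\frac{2K}\varepsilon .$$

Call $(\tau,w)$ *exceptional* if its derivative exceeds $2K/(\varepsilon\delta)$. The derivatives are nonnegative, so this has probability at most $\delta$. By Friedgut's theorem, every other $f_{\tau w}$ is $\delta$-close under $\mu_p$ to a Boolean function of a set $I_{\tau w}$ of at most $J=J(K,\varepsilon,\delta)$ labels. For exceptional pairs put $I_{\tau w}=\emptyset$.

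For every $\tau$,

$$\Pr\{\pi_{wu}(I_{\tau w})\cap\pi_{w'u}(I_{\tau w'})\ne\emptyset\}\le J^2\eta. \tag{11}$$

To see this, label each $w$ by a random element of $I_{\tau w}$. Independently, label each $u$ by a random element of $\pi_{w'u}(I_{\tau w'})$ for a random neighbour $w'$. Use an arbitrary label when a set is empty. The expected fraction of satisfied edges is at least $J^{-2}$ times the probability in (11), and it is at most $\eta$.

Define

$$F_{\tau u}(Y)=\mathbb E_w\big[f_{\tau w}(\pi_{wu}^{-1}Y)\mid u\big].$$

Its variance under $\mu_p$ is the average covariance of the terms for $w$ and $w'$. If neither pair is exceptional and the sets in (11) are disjoint, the two approximating functions are independent, so this covariance is at most $4\delta$. In any case it is at most $1$. Thus, if $\eta\le\delta/J^2$,

$$\mathbb E_{\tau,u}\big[\operatorname{Var}_{\mu_p}F_{\tau u}\big]\le4\delta+2\delta+J^2\eta\le7\delta. \tag{12}$$

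Call $\tau$ *rich* for $u$ if a random task of class $t$ at $u$, conditioned to have tag $\tau$, is open with probability at least $\varepsilon/2$. For such a tag, $\mathbb E_{\mu_p}F_{\tau u}\ge\varepsilon/2$, because $p\ge(1-\varepsilon)p_t$. Since $p\le p_t$, monotonicity and Chebyshev's inequality give

$$\mu_{p_t}\{F_{\tau u}=0\}\le\mu_p\{F_{\tau u}=0\}\le4\varepsilon^{-2}\operatorname{Var}_{\mu_p}F_{\tau u}. \tag{13}$$

If $a_t(u)\ge\varepsilon$, the rich tags have $\nu$-measure at least $\varepsilon/2$. If bundle $(t,l)$ contains no open task, then either $C_{tl}$ misses the rich tags, or one of its $d$ tags is rich and has $F_{\tau u}(Y_{tl})=0$. Lemma 6.1(i), (12) and (13) therefore give

$$\Pr\{a_t(u)\ge\varepsilon\text{ and bundle }(t,l)\text{ has no open task}\}\le(4\beta+28d\delta)/\varepsilon^2 .$$

Sum this over $t$ and $l$, and apply Lemma 6.1(ii). Except with probability at most $K^2(5\beta+28d\delta)/\varepsilon^2$, all bundles of class $t(u)$ contain an open task and their tag chains are mutually incomparable. In that case there is an antichain of $t(u)$ open demanded tasks.

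Choose first $\beta$, which determines $d$, and then $\delta$, so that the exceptional probability is at most $\varepsilon/K$. Finally choose $\eta\le\min\{\delta/J^2,\varepsilon/K\}$. Since $t(u)\le K$, this proves (ii). $\square$

PROOF OF THEOREM 6.2. We first prove (b).

*The case $T=I$.* Let the cost of a task of class $t$ be its probability of being the random task of class $t$ at a uniform $u$. In the Yes case, Lemma 6.2(i) gives

$$\mathrm{OPT}\le\sum_{t=1}^K\big(1-(1-\varepsilon)p_t\big)+H+\varepsilon\le K-H\sum_{t=H+1}^K\frac1t+\varepsilon(K+1). \tag{14}$$

In the No case, every $z\ge0$ has

$$cz\ge\sum_t\mathbb E_u[1-a_t(u)]\ge(1-\varepsilon)\,\mathbb E_u[K-t(u)].$$

Adding the bound of Lemma 6.2(ii) gives $\mathrm{OPT}\ge K-\varepsilon(K+1)$. Take $K=\lfloor eH\rfloor$, with $H$ large and $\varepsilon$ small. The ratio of the two bounds is then arbitrarily close to $e/(e-1)$.

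*The case of binary $T$.* Use variables $x_{wr}$ for $w\in V$ and $r\in[R]$, and put

$$(Tx)_{(t,\tau,w,S)}=\sum_{r\notin S}x_{wr}.$$

Let $M(u)$ be the average of $\sum_rx_{wr}$ over the neighbours $w$ of $u$, and define $c$ by $cx=H\,\mathbb E_u[M(u)]$. Take $K=4H$. In the Yes case, the decision $x_{wr}=\mathbf 1\{r=\ell_w\}$ gives

$$\mathrm{OPT}\le2H+\varepsilon. \tag{15}$$

In the No case, every $x\ge0$ costs at least $\mathbb E_u[HM(u)+t(u)]-\varepsilon$. If $t(u)=K$, the expression in brackets is at least $4H$.

Otherwise put $t=t(u)+1$. A random task of class $t$ at $u$ has mean tender $(1-(1-\varepsilon)p_t)M(u)$, and its tender is at least $1$ with probability greater than $1-\varepsilon$. Hence

$$HM(u)+t(u)\ge\frac{H(1-\varepsilon)}{1-(1-\varepsilon)p_t}+t-1 .$$

As $\varepsilon\to0$, the right-hand side tends to infinity if $t\le H$, and to $t^2/(t-H)-1\ge4H-1$ if $t>H$. So $\mathrm{OPT}\ge4H-2$ for small $\varepsilon$. For large $H$, the ratio to (15) is arbitrarily close to $2$. This completes (b).

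For (a), note that No instances exist for every $\eta$. Take $R>2/\eta$ and independent random bijections on a large balanced complete bipartite graph, and apply Hoeffding's inequality with a union bound over the labellings.

For any game, put $z_i=1-|S|/R$ for task $i=(t,\tau,w,S)$, and $\rho_i(s)=\lceil s\rceil-z_i$. In the second model, this is the tender of $x_{wr}=1/R$. In both models, the first-stage cost is the same as in the Yes case.

A task in bundle $(t,l)$ now requires at most $|Y_{tl}|/R$ vehicles, and tasks that are not demanded require none. Since $\sum_l|Y_{tl}|/R\le H$ in every class, $\Phi(\rho)\le H$. So REL always satisfies the upper bound in (14) or (15), respectively. For a No instance, OPT satisfies the corresponding lower bound. Together with Theorem 6.1, this proves (a). $\square$

## 7. Summary and conclusions

The approach of [22] gives a valid convex lower bound for every complete integer recourse model once the single parameter $\alpha^\star$ is replaced by a profile that is optimized with the decisions. For TU structures whose dual region has an interior point, this bound is the convex hull for all distributions exactly when that region is aligned. In all other such cases, the replicated model is NP-hard. For any TU structure, the distance to the hull is at most $\frac14\sum_i\Delta_i\kappa_i$.

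For covering models the guarantees depend neither on the distribution nor on the dimension. The factors are $e/(e-1)$ for $T=I$ and $2$ for $T\ge0$, and under the Unique Games Conjecture they are the exact limits of polynomial-time approximation. Our hard instances need flow balance constraints. Whether smaller factors are possible when $B$ is absent remains open.
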